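# Lenient Regret with Many Good Arms Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lenient regret of Merlis and Mannor charges a bandit agent only for arms that are more than $\epsilon$ below the best one. It grows as $\ln T$ unless the best mean is within $\epsilon$ of the largest possible reward. We determine how far this rate can be improved in the situation that motivated the criterion, where most arms are near-optimal. If at least $m$ of $K$ Bernoulli arms are known to be $\epsilon$-optimal, the optimal lenient regret is $(C(\mu)+o(1))\ln^{(r)}T$. Here $\ln^{(r)}$ is the $r$-fold iterated logarithm, $r=\lceil m/(K-m)\rceil$, and $C(\mu)$ is the value of an explicit linear program. The rate thus falls to $\ln\ln T$ once more than half of the arms are good, to $\ln\ln\ln T$ beyond two thirds, and so on. We prove the lower bound for every instance and match it, constant included, with an anytime algorithm. The same results hold, with no assumption on the means, for the criterion that forgives the top $m$ arms.

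## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB) problem, an agent plays one of $K$ arms in each of $T$ rounds and sees a random reward from that arm. Merlis and Mannor (2021) proposed to evaluate the agent by its *lenient regret*, under which arms within $\epsilon$ of the best mean $\mu^*$ are free. Their motivating example has many near-optimal arms and a few bad ones.

Their lower bound shows that when $\mu^*<1-\epsilon$, every bad arm must still be played $\Omega(\ln T)$ times. That bound concerns agents that must also perform well when only one arm is good. It leaves open what an agent can achieve if it knows that most arms are good.

Consider three arms with means $\mu_1>\mu_2>\mu_3$, of which only the third is bad. Suppose the agent knows that at most one arm is bad. Two effects then compete.

**Good arms can certify each other:** An arm that is better than some other arm must be good. The agent can therefore justify $T$ plays of arm 1 by about $\ln T$ plays of arm 2. These plays are free, so the logarithmic lower bound disappears.

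**Free plays also need to be justified:** The agent does not know that arm 2 is good. If the mean of arm 3 were slightly above $\mu_2+\epsilon$, then arm 2 would be the bad arm, and its $\ln T$ plays would be charged. Excluding this possibility takes about $\ln\ln T$ plays of arm 3.

In this work, we show that this recursion determines the optimal regret. If at least $m$ arms are good, each step of the recursion uses up $K-m$ arms and applies one more logarithm. The recursion ends when it reaches the bad arms, and the optimal lenient regret is

$$
\big(C(\mu)+o(1)\big)\,\underbrace{\ln\ln\cdots\ln}_{\lceil m/(K-m)\rceil}\,T .
$$

For $\epsilon<1/2$, every iterated logarithm is thus the optimal rate for some $K$ and $m$. Bounded regret on all problems is impossible even when at most one arm can be bad. Our results also settle a variant that Merlis and Mannor suggested for future work, in which the top $m$ arms are not penalized.

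Section 3 defines $C(\mu)$ and states the lower bound. Section 4 gives a matching algorithm, along with a simpler version that has an explicit finite-time bound. Section 5 evaluates the constant in several examples.

### 1.1 Related Work

The closest work is Merlis and Mannor (2021), which treats $m=1$. They prove a lower bound of the type of Lai and Robbins (1985), match it within a factor of $4(1-\epsilon)$, and obtain bounded regret when $\mu^*>1-\epsilon$. Cai et al. (2021) extend the criterion to Gaussian process bandits. Sukenik and Merlis (2026) obtain horizon-free bounds for a different criterion, which thresholds the average gap of a randomized policy rather than the gap of the played arm.

Bandits with many *exactly* optimal arms have been studied under the standard regret. For a proportion $p$ of optimal arms and a gap $\Delta$, de Heide et al. (2021) prove an $O(\ln T\ln(1/\Delta)/(p\Delta))$ upper bound, and a logarithmic lower bound when $p\le1/4$. Zhu and Nowak (2020) and Ji et al. (2026) study minimax rates. Chaudhuri and Kalyanakrishnan (2018) give gap-independent bounds against a quantile of the means. For the criteria studied here, we know of no earlier sub-logarithmic guarantee when $\mu^*<1-\epsilon$.

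In structured bandits, the coefficient of $\ln T$ is given by the program of Graves and Lai (1997). When it vanishes, bounded regret is sometimes possible (Bubeck et al., 2013; Lattimore and Munos, 2014). The nearest precedent for our lower bound is due to Jun and Zhang (2020), who construct a structured class in which an uninformative arm must be played $\Omega(\ln\ln T)$ times. Iterated logarithms of the number of arms appear in best-arm identification with few rounds of adaptivity (Agarwal et al., 2017). Our agents are fully adaptive.

We borrow several techniques. The change of measure is that of Lai and Robbins (1985), which we apply at $r$ different scales. Our confidence bounds are those of UCB (Auer et al., 2002) with an arm-specific clock, a device used for unimodal bandits by Combes and Proutiere (2014). Exploring according to an estimated program whenever a test fails follows Combes et al. (2017). Cumulative tracking and the likelihood-ratio statistic follow Garivier and Kaufmann (2016).

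## 2 Setting

There are $K\ge2$ Bernoulli arms with means $\mu\in[0,1]^K$. The $n$-th play of arm $a$ yields the reward $X_{a,n}$, and all rewards are independent. We write $\hat\mu_{a,n}$ for the average of $X_{a,1},\dots,X_{a,n}$, and $N_a(T)$ for the number of plays of $a$ in the first $T$ rounds. Our upper bounds extend to all rewards in $[0,1]$ by random rounding (Agrawal and Goyal, 2012).

The ordered means are $\mu^*=\mu_{(1)}\ge\dots\ge\mu_{(K)}$, and the gaps are $\Delta_a=\mu^*-\mu_a$. When we rank arms, ties are broken in a fixed order. The Bernoulli KL divergence is $d(p,q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. Iterated logarithms are defined by

$$
\ln^{(0)}T=T,\qquad \ln^{(i+1)}T=\max\{1,\ln(\ln^{(i)}T)\}.
$$

Appendix A collects the standard inequalities that we use.

### 2.1 Lenient Regret with Many Good Arms

Fix $\epsilon\in[0,1)$ and $m\in\{1,\dots,K-1\}$, both known to the agent, and put

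$$
b=K-m,\qquad r=\lceil m/b\rceil .
$$

Let $f$ be an $\epsilon$-gap function in the sense of Merlis and Mannor: it is zero on $[0,\epsilon]$ and positive on $(\epsilon,1]$.

**Definition 1.** Let $\tau(\mu)=\min\{\mu^*-\epsilon,\ \mu_{(m)}\}$. The arms in $\mathcal B=\{a:\mu_a<\tau(\mu)\}$ are *bad*, and the others are *good*. The regret is

$$
R_f(T;\mu)=\sum_{a\in\mathcal B}f(\Delta_a)\,\mathbb E_\mu[N_a(T)] .
$$

This definition lets us treat two problems together, each with its own class $\mathcal M$ of mean vectors.

* **Lenient regret ($\epsilon>0$).** We let $\mathcal M=\{\mu:\mu_{(m)}\ge\mu^*-\epsilon\}$, the problems with at least $m$ arms that are $\epsilon$-optimal. On this class $\tau(\mu)=\mu^*-\epsilon$, so $R_f$ is exactly the lenient regret of Merlis and Mannor.
* **Top-$m$ regret ($\epsilon=0$).** We let $\mathcal M=[0,1]^K$. Here $\tau(\mu)=\mu_{(m)}$, so an arm is charged only if it is worse than the $m$-th best.

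In both cases, at most $b$ arms are bad. When analyzing a fixed $\mu$, we assume $\mathcal B\neq\emptyset$, since otherwise the regret is zero. We let $\delta\in(0,1]$ be the smallest positive difference between two of the numbers $\mu_1,\dots,\mu_K,\tau(\mu)$.

## 3 Lower Bounds

We call a strategy *$r$-consistent* if

$$
R_f(T;\lambda)=o\big((\ln^{(r-1)}T)^\alpha\big)\quad\text{for all }\lambda\in\mathcal M\text{ and all }\alpha>0 .
$$

For $r=1$, this is the usual notion of consistency. Every strategy whose regret is $O(\ln^{(r)}T)$ on each problem of $\mathcal M$ is $r$-consistent.

The constant in the lower bound depends on where the recursion of the introduction ends.

**Definition 2.** Let $u(y)=|\{a:\mu_a>y\}|$. For $y\ge\mu_{(m)}$, let $\phi(y)=\mu_{(u(y)+b+1)}$, which is the $(b+1)$-th largest of the means that do not exceed $y$. Set $v_1=\mu^*$ and $v_{i+1}=\phi(v_i)$ for $i<r$. The *pivot* is $v=v_r$, and we write $s=m-u(v)$.

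The map $\phi$ is nondecreasing. By induction, $v_i\ge\mu_{((i-1)b+1)}\ge\mu_{(m)}$ for all $i\le r$, so the recursion is well defined and $s\geq1$. When the means are distinct,

$$
v=\mu_{((r-1)b+1)},\qquad s=m-(r-1)b\le b. \tag{1}
$$

If $\mu^*\ge1-\epsilon$, set $C(\mu)=0$. Otherwise, let $C(\mu)$ be the value of the linear program

$$
\begin{aligned}
\min_{x\in[0,\infty)^{\mathcal B}}\quad&\sum_{a\in\mathcal B}f(\Delta_a)\,x_a\\
\text{subject to}\quad& x_c\,d(\mu_c,v+\epsilon)+\sum_{a\in S\setminus\{c\}}x_a\,d(\mu_a,v)\ge1\\
&\text{for all }S\subseteq\mathcal B\text{ with }|S|=s\text{ and all }c\in S .
\end{aligned}\tag{2}
$$

Each constraint corresponds to one way of making an arm with mean $v$ bad. To do so, $s$ more arms must overtake it, and one of them must do so by more than $\epsilon$.

**Theorem 1.** Every $r$-consistent strategy satisfies, for every $\mu\in\mathcal M$,

$$
\liminf_{T\to\infty}\frac{R_f(T;\mu)}{\ln^{(r)}T}\ge C(\mu).
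$$

The proof is in Appendix B. The constant is positive exactly when $\mu^*<1-\epsilon$ and $|\mathcal B|\ge s$. By (1), this includes every problem with $\mu^*<1-\epsilon$, distinct means and $b$ bad arms.

Such problems exist whenever $\epsilon<1/2$. In that case, **no strategy has regret $o(\ln^{(r)}T)$ on every problem of $\mathcal M$**. This conclusion needs no consistency assumption, because such a strategy would automatically be $r$-consistent.

As usual for problem-dependent bounds, $\mu$ is fixed while $T$ grows. The improvement over $\ln T$ cannot be made uniform over the class.

**Proposition 1.** Let $0<\epsilon<1/2$ and $f(\Delta)=\mathbb 1\{\Delta>\epsilon\}$. For every $m<K$ and every strategy, $\sup_{\mu\in\mathcal M}R_f(T;\mu)=\Omega(\ln T)$.

The proof is in Appendix D.2.

## 4 Private-Clock UCB for Lenient Regret

An arm that has been played $N$ times only needs to be justified with an error probability that is polynomially small in $N$. We therefore let each arm judge the others by confidence bounds whose clock is its own play count.

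Let $w(n)=\sqrt{3\ln(Kn)/n}$, which is nonincreasing on the positive integers. For arms $a\ne j$ with current counts $N_a$ and $N_j$, put $n=\min\{N_a,N_j\}$ and

$$
I_j=\hat\mu_{j,N_j}+3w(N_j),\qquad U_{a|j}=\hat\mu_{a,n}+\sqrt{\frac{3\ln(KN_j)}{n}} .
$$

> **Algorithm 1: Private-Clock UCB (PC-UCB)**
>
> Play each arm once. Then, in every round:
>
> 1. Call arm $j$ *safe* if $I_j\ge1-\epsilon$, or if $U_{a|j}\le I_j$ for at least $b$ arms $a\ne j$.
> 2. If some arm is safe, play any safe arm.
> 3. Otherwise, the round is an *exploration round*. Play the arm chosen by the exploration rule.

We consider two exploration rules. The *uniform rule* chooses a least-played arm, and it already attains the optimal order. The *tracking rule* also attains the optimal constant.

The tracking rule is a program that runs only in exploration rounds and pauses after each play that it requests. The instruction "raise $a$ to $n$" requests plays of $a$ for as long as $N_a<n$, and we call $n$ a *target*. The count $N_a$ includes safe plays.

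> **Algorithm 2: The tracking rule**
>
> For epochs $k=1,2,\dots$, with $q_k=\lceil\sqrt k\rceil$ and $\eta_k=2w(q_k)$:
>
> 1. **Estimate.** Raise every arm to $q_k$. Set $\tilde\mu_a=\hat\mu_{a,q_k}$ and $\tilde{\mathcal B}=\{a:\tilde\mu_a<\tau(\tilde\mu)-\eta_k\}$. Compute $\tilde v$ and $\tilde s$ from $\tilde\mu$ as in Definition 2, with $u(y)$ replaced by $\tilde u(y)=|\{a:\tilde\mu_a>y+\eta_k\}|$. If $\tilde v+\epsilon<1$, let $x^k$ be an optimal solution of (2) for $(\tilde\mu,\tilde{\mathcal B},\tilde v,\tilde s)$, extended by zero outside $\tilde{\mathcal B}$. Otherwise let $x^k=0$.
> 2. **Track.** Raise each arm $a$ to $n_a^k$, where $n_a^k=q_k+\lceil\sum_{i\le k}x_a^i\rceil$ if $a\in\tilde{\mathcal B}$, and $n_a^k=k^2$ otherwise.
> 3. **Extend.** For $\lambda\in[0,1]^K$, let $Z_k(\lambda)=\sum_a n_a^k\,d(\hat\mu_{a,n_a^k},\lambda_a)$. For each arm $j$, let
> $$W_j^k=\min\Big\{k,\ \inf\{Z_k(\lambda):\lambda_j<\tau(\lambda)-\eta_k\}\Big\},$$
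> with $\inf\emptyset=\infty$, and raise $j$ to $\lfloor\exp(W_j^k-\sqrt k)\rfloor$.

Optimal solutions are selected by a fixed rule. All quantities of epoch $k$ are then functions of the rewards $(X_{a,n})$, so they are defined whether or not the epoch is reached.

**Theorem 2.** Let $f$ be continuous on $(\epsilon,1]$. PC-UCB with the tracking rule satisfies, for every $\mu\in\mathcal M$,

$$
\limsup_{T\to\infty}\frac{R_f(T;\mu)}{\ln^{(r)}T}\le C(\mu).
$$

If $\mu^*\ge1-\epsilon$, then $R_f(T;\mu)=O(1)$.

In particular, the algorithm is $r$-consistent, so by Theorem 1 the ratio converges to $C(\mu)$ on every problem. The continuity assumption holds for all three gap functions of Merlis and Mannor: the hinge, the indicator and the thresholded gap.

**Comparison to $\epsilon$-TS:** The $\epsilon$-TS algorithm of Merlis and Mannor is consistent over all Bernoulli problems. By their lower bound, its lenient regret is $\Omega(\ln T)$ whenever $\mu^*<1-\epsilon$ and a bad arm exists, however many arms are good. The same applies to any strategy that is consistent over all problems. For $\epsilon>0$, prior knowledge of the class is therefore necessary for our improvement.

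### 4.1 Regret Analysis

We begin with a finite-time bound for the uniform rule. The lemmas in its proof hold for any exploration rule, and we reuse them for Theorem 2.

**Theorem 3.** PC-UCB with the uniform rule satisfies, for every $\mu\in\mathcal M$ and every $T$,

$$
R_f(T;\mu)\le\sum_{a\in\mathcal B}f(\Delta_a)\left[\frac{48}{\delta^2}\left(\ln^{(r)}T+2\ln\frac{48K}{\delta^2}\right)+3\right].
$$

If $\mu^*\ge1-\epsilon$, the term $\ln^{(r)}T$ can be omitted.

*Proof.* Put

$$
A=48/\delta^2,\qquad\Gamma=2\ln(KA),\qquad h(z)=A\ln(Kz),
$$

and let $h^{(i)}$ be the $i$-fold composition of $h$, with $h^{(0)}(z)=z$. Let $L$ be the smallest positive integer such that

$$
|\hat\mu_{a,n}-\mu_a|\le w(n)\quad\text{for all arms }a\text{ and all }n\ge L .
$$

We use the following elementary estimates, proved in Appendix D.1.

**Lemma 1.**

(i) $\mathbb E[L]\le2$ and $\mathbb E[L^4]<\infty$.

(ii) $4w(N)<\delta$ for all $N\ge A\Gamma$.

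(iii) $h^{(i)}(T)\le A(\ln^{(i)}T+\Gamma)$ for all $i\ge1$.

The first step is to show that safe plays cause only bounded regret (see Appendix C.1).

**Lemma 2.** For each bad arm $j$, the expected total number of rounds in which $j$ is played as a safe arm while $N_j\ge A\Gamma$ is at most 1.

The second step is to show that the counts form a tower whenever no arm is safe (see Appendix C.2).

**Lemma 3.** Suppose that round $t\le T$ is an exploration round, and that all counts at its start are at least $L$. Then $\mu^*<1-\epsilon$, and there are arms $j,j'$ whose means and current counts satisfy

$$
\mu_j\ge v,\qquad N_j\le h^{(r-1)}(T),\qquad N_{j'}\le h^{(r)}(T).
$$

Fix a bad arm $a$ and let $n_0=A(\ln^{(r)}T+\Gamma)$. At most $n_0+1$ plays of $a$ occur while $N_a\le n_0$. Among the later plays, the safe ones number at most 1 in expectation, by Lemma 2.

In a later exploration play up to round $T$, the count $N_a$ is the smallest count. It exceeds $h^{(r)}(T)$ by Lemma 1(iii), so Lemma 3 forces $N_a<L$. There are at most $L-1$ such plays, and $\mathbb E[L-1]\le1$.

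Hence $\mathbb E[N_a(T)]\le n_0+3$. If $\mu^*\ge1-\epsilon$, Lemma 3 forces $N_a<L$ in every exploration play, so the same argument works with $n_0=A\Gamma$. ∎

*Proof of Theorem 2.* We need two more lemmas, proved in Appendices C.3 and C.4. The first controls the targets on every problem.

**Lemma 4.** For all $a$ and $k$, we have $x_a^k\le k$ and $n_a^k\le2k^2$. For every bad arm $a$,

$$
\sum_{k\ge1}\mathbb E\big[\exp(W_a^k-\sqrt k)\big]<\infty .
$$

The second shows that each late epoch costs about $C(\mu)$ and adds about one unit of evidence for every arm at or above the pivot.

**Lemma 5.** Assume $\mu^*<1-\epsilon$ and fix $\beta>1$. There is a deterministic integer $k_0$ such that, with $\sigma=\max\{k_0,L^2\}$, the following hold in every epoch $k\ge\sigma$:

(i) $\tilde{\mathcal B}=\mathcal B$;

(ii) $\sum_{a\in\mathcal B}f(\Delta_a)x_a^k\le\beta^3C(\mu)$;

(iii) $W_j^k-\sqrt k\ge\beta^{-3}k-\sigma$ for every arm $j$ with $\mu_j\ge v$.

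Let $\kappa$ be the number of epochs started by round $T$. The number of exploration plays of an arm is at most its largest target. For bad arms, Lemma 2 bounds the safe plays and Lemma 4 bounds the targets of step 3. Since $q_k\le n_a^k$, we obtain

$$
R_f(T;\mu)\le\mathbb E\Big[\sum_{a\in\mathcal B}f(\Delta_a)\max_{k\le\kappa}n_a^k\Big]+O(1), \tag{3}
$$

where an empty maximum is zero. Note also that if $\kappa\ge2$, then epoch $\kappa$ starts in an exploration round in which all targets of epoch $\kappa-1$ are already met.

**First case:** $\mu^*\ge1-\epsilon$.

If $\kappa\ge2$, Lemma 3 applied to that round gives $q_{\kappa-1}<L$. Hence $\kappa\le L^2$, and $n_a^k\le2L^4$ for all $k\le\kappa$. By (3) and Lemma 1(i), the regret is bounded.

**Second case:** $\mu^*<1-\epsilon$.

Fix $\beta>1$ and take $\sigma$ from Lemma 5. By Lemma 1(i), $\mathbb E[\sigma^2]<\infty$.

Suppose that $\kappa-1\ge\sigma$. When epoch $\kappa$ starts, all counts are at least $q_{\kappa-1}\ge L$. Lemma 3 gives an arm $j$ with $\mu_j\ge v$ and $N_j\le h^{(r-1)}(T)$. This arm has met its step 3 target of epoch $\kappa-1$, so Lemma 5(iii) yields

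$$
\kappa\le1+\beta^3\Big(\ln\big(1+h^{(r-1)}(T)\big)+\sigma\Big).
$$

This inequality also holds when $\kappa-1<\sigma$. By Lemma 1(iii), it follows that

$$
\mathbb E[\kappa]\le\beta^3\ln^{(r)}T+O(1). \tag{4}
$$

For a bad arm $a$, Lemmas 4 and 5(i) give

$$
\max_{k\le\kappa}n_a^k\le2\sigma^2+\sqrt\kappa+2+\sum_{i=\sigma}^{\kappa}x_a^i .
$$

We substitute this into (3), and apply Lemma 5(ii), Jensen's inequality and (4):

$$
R_f(T;\mu)\le\beta^6C(\mu)\ln^{(r)}T+O\Big(\sqrt{\ln^{(r)}T}\Big).
$$

Dividing by $\ln^{(r)}T$, and letting $T\to\infty$ and then $\beta\downarrow1$, completes the proof. ∎

## 5 Examples

For $K=12$ and $\epsilon<1/2$, the optimal orders are as follows.

| $m$ | $1,\dots,6$ | $7,8$ | $9$ | $10$ | $11$ |
|---|---|---|---|---|---|
| Order | $\ln T$ | $\ln\ln T$ | $\ln^{(3)}T$ | $\ln^{(5)}T$ | $\ln^{(11)}T$ |

Assume now that $\mu^*<1-\epsilon$. If the means are distinct and $b$ divides $m-1$, then $s=1$ and the program decouples:

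$$
C(\mu)=\sum_{a\in\mathcal B}\frac{f(\Delta_a)}{d(\mu_a,\mu_{(m)}+\epsilon)} .
$$

For $m=1$, this is the constant in the lower bound of Merlis and Mannor. For larger $m$, the divergence involves the $m$-th best mean in place of the best one.

One of their experiments uses $\mu=(0.5,0.45,0.2)$ and $\epsilon=0.2$. Their lower bound requires asymptotically $\ln T/d(0.2,0.7)\approx1.87\ln T$ plays of the bad arm. If the agent knows that two arms are good, the optimal number is asymptotically $\ln\ln T/d(0.2,0.65)\approx2.35\ln\ln T$.

Taking $\epsilon=0$ and $m=K-1$ gives the problem of avoiding the worst arm. For distinct means, the optimal expected number of plays of that arm is

$$
(1+o(1))\,\frac{\ln^{(K-1)}T}{d(\mu_{(K)},\mu_{(K-1)})} .
$$

Finally, suppose that all bad arms have the same mean $p$ and that $|\mathcal B|\ge s$. Averaging a solution of (2) over permutations of the bad arms gives

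$$
C(\mu)=\frac{|\mathcal B|\,f(\mu^*-p)}{d(p,v+\epsilon)+(s-1)\,d(p,v)} .
$$

For $m\le K/2$, we have $v=\mu^*$ and $s=m$. In this range, increasing $m$ lowers the coefficient of $\ln T$, although the order stays the same.

## 6 Summary and Future Work

We determined the optimal problem-dependent lenient regret when at least $m$ of $K$ Bernoulli arms are good, as well as the optimal top-$m$ regret. Both have order $\ln^{(\lceil m/(K-m)\rceil)}T$, with a leading constant given by (2).

Iterated logarithms grow so slowly that additive terms dominate at practical horizons. Theorem 3 makes these terms explicit for the uniform rule, but we did not optimize them for the tracking rule, and their best dependence on the gaps is open. It would also be interesting to find the optimal rates in linear bandits, where the geometry decides which good arms can certify each other.

## A Useful Results for the Analysis

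**Fact 1 (Hoeffding).** For $z\ge0$, each of the events $\{\hat\mu_{a,n}\ge\mu_a+z\}$ and $\{\hat\mu_{a,n}\le\mu_a-z\}$ has probability at most $e^{-2nz^2}$.

**Fact 2 (Pinsker).** $d(p,q)\ge2(p-q)^2$.

**Fact 3.** $\mathbb E[\exp(n\,d(\hat\mu_{a,n},\mu_a))]\le n+1$.

Indeed, each attainable value $p=i/n$ of $\hat\mu_{a,n}$ contributes $\binom ni p^i(1-p)^{n-i}\le1$ to the expectation.

**Fact 4 (Garivier et al., 2019, Equation (6)).** For any strategy, any two problems $\mu,\lambda$, and any $[0,1]$-valued function $V$ of the first $T$ rounds,

$$
\sum_a\mathbb E_\mu[N_a(T)]\,d(\mu_a,\lambda_a)\ge d\big(\mathbb E_\mu[V],\mathbb E_\lambda[V]\big).
$$

## B Proof of Theorem 1

Fix an $r$-consistent strategy and $\mu\in\mathcal M$. We may assume that $C(\mu)>0$, so that $\mu^*<1-\epsilon$ and $\mu_{(m)}\ge\tau(\mu)>0$.

We abbreviate $N_a=N_a(T)$ and $\ell_i=\ln^{(i)}T$. An event holds *with high probability* (w.h.p.) if its probability under $\mu$ tends to 1 as $T\to\infty$. A finite intersection of such events also holds w.h.p.

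**Lemma 6.** Let $y\in[\mu_{(m)},\mu^*]$, and let $S$ be a set of $m-u(y)$ arms with means at most $y$. Let $c\in S$, and let $j\notin S$ satisfy $\mu_j\le y$. For $a\in S$, put $d_a=d(\mu_a,\,y+\epsilon\mathbb 1\{a=c\})$. Then for every $\xi>0$, w.h.p.,

$$
\ln(1+N_j)\le\sum_{a\in S}(d_a+\xi)N_a+\xi\,\ell_r .
$$

*Proof.* Define an alternative problem by

$$
\lambda_a=y+\epsilon\mathbb 1\{a=c\}+\zeta\quad(a\in S),\qquad\lambda_a=\mu_a\quad(a\notin S).
$$

We choose $\zeta>0$ small enough that:

* $y+\epsilon+\zeta<1$;
* $d(\mu_a,\lambda_a)\le d_a+\xi/2$ for all $a\in S$;
* every mean $\mu_a$ that exceeds $y$ is at least $y+\zeta$.

The arms of $S$ and the $u(y)$ arms with $\mu_a>y$ together form $m$ arms with $\lambda_a\ge y+\zeta$. Also, $\lambda^*\ge y+\epsilon+\zeta$. Hence $\tau(\lambda)\ge y+\zeta>\lambda_j$, and $j$ is bad under $\lambda$.

We next check that $\lambda\in\mathcal M$. This is automatic if $\epsilon=0$. If $\epsilon>0$, then $y+\epsilon\ge\mu_{(m)}+\epsilon\ge\mu^*$. Thus $\lambda^*=\lambda_c$, and $\lambda_{(m)}\ge y+\zeta=\lambda^*-\epsilon$.

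Let $G_{a,n}$ be the log-likelihood ratio of $\mu_a$ against $\lambda_a$ for the first $n$ rewards of arm $a$, and let $G=\sum_{a\in S}G_{a,N_a}$. Summing over the histories that have positive probability under $\mu$ gives

$$
\mathbb E_\mu\big[(1+N_j)e^{-G}\big]\le\mathbb E_\lambda[1+N_j]\le1+\frac{R_f(T;\lambda)}{f(\lambda^*-\lambda_j)}=o\big(\ell_{r-1}^{\,\xi/2}\big).
$$

By Markov's inequality, $\ln(1+N_j)\le G+\xi\ell_r/2$ w.h.p.

Under $\mu$, the strong law gives $G_{a,n}/n\to d(\mu_a,\lambda_a)<d_a+\xi$ almost surely. Therefore

$$
Y=\sum_{a\in S}\sup_{n\ge0}\big(G_{a,n}-(d_a+\xi)n\big)
$$

is almost surely finite. It does not depend on $T$, so $Y\le\xi\ell_r/2$ w.h.p. The lemma follows from $G\le\sum_{a\in S}(d_a+\xi)N_a+Y$. ∎

**Descending to the pivot.** We claim that for each $i\le r$, there is a constant $\gamma_i>0$ such that w.h.p.,

$$
\text{some arm }j\text{ with }\mu_j\le v_i\text{ has }N_j\ge\gamma_i\,\ell_{i-1}. \tag{5}
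$$

For $i=1$, this holds with $\gamma_1=1/K$.

Assume (5) for some $i<r$. Let $S$ consist of the arms ranked $u(v_i)+b+1,\dots,K$. There are $m-u(v_i)$ of them, and their means are at most $v_{i+1}\le v_i$. Fix any $c\in S$. We apply Lemma 6 with $y=v_i$ and $\xi=1/4$, simultaneously for all $j\notin S$ with $\mu_j\le v_i$.

If the arm in (5) belongs to $S$, it has mean at most $v_{i+1}$ and at least $\gamma_i\ell_{i-1}\ge\gamma_i\ell_i$ plays. Otherwise, put $D=\sum_{a\in S}(d_a+1/4)$. Since $\ell_r\le\ell_i$, the lemma gives, for large $T$,

$$
\ell_i+\ln\gamma_i\le D\max_{a\in S}N_a+\ell_i/4 .
$$

For large $T$, some arm of $S$ therefore has at least $\ell_i/(2D)$ plays. This proves (5) for $i+1$, with $\gamma_{i+1}=\min\{\gamma_i,1/(2D)\}$.

**Obtaining the constant.** By $r$-consistency, each bad arm has $\mathbb E_\mu[N_a]=o(\ell_{r-1})$. By Markov's inequality, the arm $j$ in (5) for $i=r$ is therefore good w.h.p.

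Fix $\xi\in(0,1/2)$. All bad arms have means below $v$. We can thus apply Lemma 6 with $y=v$ to every good arm $j$ with $\mu_j\le v$ and every pair $(S,c)$ in (2). Together with (5), this shows that w.h.p., all these pairs satisfy

$$
(1-2\xi)\,\ell_r\le\sum_{a\in S}(d_a+\xi)N_a\le\Big(1+\frac{\xi}{d_{\min}}\Big)\sum_{a\in S}d_aN_a ,
$$

where $d_{\min}=\min_{a\in\mathcal B}d(\mu_a,v)>0$.

On this event, the vector with entries $\frac{1+\xi/d_{\min}}{(1-2\xi)\ell_r}N_a$ is feasible for (2), so its cost is at least $C(\mu)$. Taking expectations,

$$
\liminf_{T\to\infty}\frac{R_f(T;\mu)}{\ell_r}\ge\frac{1-2\xi}{1+\xi/d_{\min}}\,C(\mu).
$$

Letting $\xi\downarrow0$ proves the theorem. ∎

## C Proofs of Upper Bounds

### C.1 Proof of Lemma 2

For an integer $N\ge A\Gamma$, let $E_N$ be the event that $\hat\mu_{j,N}\le\mu_j+w(N)$ and

$$
\hat\mu_{a,n}+\sqrt{3\ln(KN)/n}\ge\mu_a\quad\text{for all }a\ne j\text{ and }1\le n\le N .
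$$

These are at most $KN$ inequalities. By Fact 1, each fails with probability at most $(KN)^{-6}$, so $\Pr(E_N^c)\le(KN)^{-5}$.

Suppose that $E_N$ holds and $N_j=N$. By Lemma 1(ii),

$$
I_j\le\mu_j+4w(N)<\mu_j+\delta\le\tau(\mu)\le1-\epsilon .
$$

Every good arm $a$ has $U_{a|j}\ge\mu_a\ge\tau(\mu)>I_j$. Only bad arms can therefore satisfy $U_{a|j}\le I_j$, and at most $b-1$ of them differ from $j$. Hence $j$ is not safe.

Arm $j$ is played at most once at each value of its count. The expectation in the lemma is thus at most $\sum_{N\ge1}(KN)^{-5}\le1$. ∎

### C.2 Proof of Lemma 3

All counts are at least $L$. For all $a\neq j$, with $n=\min\{N_a,N_j\}$, we therefore have

$$
I_j\ge\mu_j+2w(N_j),\qquad U_{a|j}\le\mu_a+2\sqrt{3\ln(KN_j)/n}. \tag{6}
$$

An optimal arm is not safe, so the first inequality gives $\mu^*<1-\epsilon$.

Call an arm *minimal* if it has the smallest count among the arms with the same mean. We claim that for every minimal arm $j$ with $\mu_j\ge\mu_{(m)}$, there is a minimal arm $j^+$ with

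$$
\mu_{j^+}\ge\phi(\mu_j),\qquad N_{j^+}\le h(N_j). \tag{7}
$$

The $b+1$ arms ranked $u(\mu_j)+1,\dots,u(\mu_j)+b+1$ have means in $[\phi(\mu_j),\mu_j]$, and at least $b$ of them differ from $j$. Since $j$ is not safe, one of these arms, say $a$, has $U_{a|j}>I_j$. By (6),

$$
(\mu_j-\mu_a)+2\sqrt{\frac{3\ln(KN_j)}{N_j}}<2\sqrt{\frac{3\ln(KN_j)}{n}} .
$$

As $\mu_j\ge\mu_a$, this forces $n<N_j$, so $n=N_a<N_j$. Since $j$ is minimal, $\mu_a\ne\mu_j$, and hence $\mu_j-\mu_a\ge\delta$. The same inequality now gives

$$
N_a<12\ln(KN_j)/\delta^2\le h(N_j).
$$

Any minimal arm with mean $\mu_a$ then satisfies (7).

Start from a minimal arm $j_1$ with mean $\mu^*=v_1$, for which $N_{j_1}\le T$. Set $j_{i+1}=j_i^+$. Both $\phi$ and $h$ are nondecreasing, so by induction,

$$
\mu_{j_i}\ge v_i\ge\mu_{(m)},\qquad N_{j_i}\le h^{(i-1)}(T)\qquad\text{for all }i\le r .
$$

The arms $j=j_r$ and $j'=j_r^+$ have the required properties. ∎

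### C.3 Proof of Lemma 4

The tolerance in $\tilde u$ can only lower the count. The induction after Definition 2 therefore still gives $\tilde v\ge\tilde\mu_{(m)}\ge\tau(\tilde\mu)$ and $\tilde s\ge1$.

Each $a\in\tilde{\mathcal B}$ thus has $\tilde v-\tilde\mu_a>\eta_k$ and $\tilde\mu^*-\tilde\mu_a>\epsilon$. When $\tilde v+\epsilon<1$, all costs and divergences in the estimated program are positive and finite, so an optimal solution exists.

The value $x_a=1/d(\tilde\mu_a,\tilde v)$ alone satisfies every constraint that involves $a$, so an optimal solution never exceeds it. By Fact 2,

$$
x_a^k\le\frac1{2\eta_k^2}=\frac{q_k}{24\ln(Kq_k)}\le k .
$$

It follows that $n_a^k\le\max\{k^2,\ k+k(k+1)/2\}\le2k^2$.

Now let $a$ be bad. For all but finitely many $k$, we have $\eta_k<\delta$, and hence $\mu_a<\tau(\mu)-\eta_k$. For these $k$, the choice $\lambda=\mu$ is allowed in the infimum, so $W_a^k\le Z_k(\mu)$. We sum over the possible values of the vector $n^k$, and use independence of the arms and Fact 3:

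$$
\mathbb E\big[e^{Z_k(\mu)}\big]\le\sum_{n\in\{1,\dots,2k^2\}^K}\ \prod_{i=1}^K(n_i+1)\le(2k^2+1)^{2K}.
$$

The series $\sum_k(2k^2+1)^{2K}e^{-\sqrt k}$ converges. The finitely many remaining terms are finite because $W_a^k\le k$. ∎

### C.4 Proof of Lemma 5

If $k\ge L^2$, then $n_a^k\ge q_k\ge L$. Both $\tilde\mu_a$ and $\hat\mu_{a,n_a^k}$ are then within $\eta_k/2$ of $\mu_a$. Order statistics and $\tau$ are 1-Lipschitz in the maximum norm, so $\tilde\mu_{(i)}$ and $\tau(\tilde\mu)$ are also within $\eta_k/2$ of their true values. Throughout the proof, $k\ge\sigma$, and we enlarge the deterministic integer $k_0$ finitely many times.

**Part (i).** Take $k_0$ large enough that $2\eta_k<\delta$. Each of the differences $\tau(\mu)-\mu_a$ and $\mu_a-\mu_{(i)}$ is either nonpositive or at least $\delta$. Its estimate has error at most $\eta_k$, so the estimate exceeds $\eta_k$ exactly when the true difference is positive.

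Hence $\tilde{\mathcal B}=\mathcal B$, and $\tilde u(\tilde\mu_{(i)})=u(\mu_{(i)})$ for every rank $i$. The estimated and true recursions of Definition 2 therefore visit the same ranks. In particular, $\tilde s=s$ and $|\tilde v-v|\le\eta_k/2$.

**Part (ii).** Every bad arm has $\mu_a<v\le v+\epsilon<1$ and $\Delta_a>\epsilon$. The costs and divergences in (2) are thus positive, finite and continuous at the true parameters. Since $\eta_k\to0$, we can enlarge $k_0$ so that:

* $\tilde v+\epsilon<1$, and every coefficient of the estimated program is within a factor $\beta$ of the true one;
* every bad arm has $\hat\mu_{a,n_a^k}<v$, and $d(\hat\mu_{a,n_a^k},y)\ge d(\mu_a,y)/\beta$ for $y\in\{v,v+\epsilon\}$.

If $x^*$ is optimal for the true program, then $\beta x^*$ is feasible for the estimated one, with estimated cost at most $\beta^2C(\mu)$. The true cost of $x^k$ is therefore at most $\beta^3C(\mu)$. Moreover,

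$$
\beta x^k\text{ is feasible for the true program.} \tag{8}
$$

**Part (iii).** Since $\eta_k$ has order $k^{-1/4}\sqrt{\ln k}$, we can enlarge $k_0$ so that

$$
w(k^2)+(2k)^{-1/2}\le\eta_k/2,\qquad\sqrt k\le(\beta^{-2}-\beta^{-3})k .
$$

By the second inequality, it suffices to prove that $W_j^k\ge\beta^{-2}(k-\sigma)$. Let $\lambda$ satisfy $\lambda_j<\tau(\lambda)-\eta_k$. We must show that $Z_k(\lambda)\ge\beta^{-2}(k-\sigma)$, so we may assume that $Z_k(\lambda)\le k$.

Each good arm has $n_a^k=k^2$, so Fact 2 gives $|\lambda_a-\hat\mu_{a,k^2}|\le(2k)^{-1/2}$. Hence

$$
|\lambda_a-\mu_a|\le\eta_k/2\quad\text{for every good arm }a. \tag{9}
$$

Arm $j$ is good, because $\mu_j\ge v$. Therefore $\tau(\lambda)>\lambda_j+\eta_k\ge v+\eta_k/2$.

The set $H=\{a:\lambda_a\ge\tau(\lambda)\}$ contains at least $m$ arms. By (9), every good arm in $H$ has $\mu_a>v$. Thus $H$ contains at least $m-u(v)=s$ bad arms, and each of them has $\lambda_a>v$.

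One of these bad arms, say $c$, has $\lambda_c>v+\epsilon$. If $\epsilon=0$, any of them will do. If $\epsilon>0$, let $c$ maximize $\lambda_a$ over all arms. Then $c\in H$, and

$$
\lambda_c\ge\tau(\lambda)+\epsilon>v+\epsilon+\eta_k/2\ge\mu^*+\eta_k/2 ,
$$

so $c$ is bad by (9).

Choose $S\subseteq H\cap\mathcal B$ with $|S|=s$ and $c\in S$. The function $d(p,\cdot)$ increases on $[p,1]$, and $n_a^k\ge\sum_{i=\sigma}^kx_a^i$ for every bad arm. Using (8) in each of the epochs $\sigma,\dots,k$, we conclude that

$$
Z_k(\lambda)\ge\frac1\beta\sum_{i=\sigma}^k\sum_{a\in S}x_a^i\,d\big(\mu_a,\,v+\epsilon\mathbb 1\{a=c\}\big)\ge\frac{k-\sigma}{\beta^2}.\qquad∎
$$

## D Proofs of Auxiliary Results

### D.1 Proof of Lemma 1

(i) By Fact 1, the probability that $|\hat\mu_{a,n}-\mu_a|>w(n)$ for some arm $a$ is at most $2K(Kn)^{-6}$. By the Borel–Cantelli lemma, $L$ is almost surely finite. Moreover, $\Pr(L=n+1)\le2K^{-5}n^{-6}$ for every $n\ge1$. Summing against $n$ and against $n^4$ gives both claims.

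(ii) Since $KA\ge96$, we have $1+\Gamma\le KA$. Thus $h(A\Gamma)=A(\ln(KA)+\ln\Gamma)<A\Gamma$. The function $z-h(z)$ increases for $z\ge A$, so $h(N)<N$ for all $N\ge A\Gamma$. This is equivalent to $4w(N)<\delta$.

(iii) The case $i=1$ follows from $\ln K\le\Gamma$. For $z\ge1$, we have $z+\Gamma\le(1+\Gamma)z\le KAz$, so

$$
h\big(A(z+\Gamma)\big)\le A\ln(K^2A^2z)=A(\ln z+\Gamma).
$$

Taking $z=\ln^{(i)}T$ gives the induction step. ∎

### D.2 Proof of Proposition 1

Let $T$ be large. We may assume that $R_f(T;\lambda)\le\ln T$ for all $\lambda\in\mathcal M$, since otherwise the bound already holds at this $T$.

The problem $\mu=(1/2,\dots,1/2,0)$ belongs to $\mathcal M$, and its only bad arm is $K$. Some arm $j<K$ therefore has

$$
\mathbb E_\mu[N_j(T)]\ge\frac{T-\ln T}{K-1}\ge\frac TK .
$$

Define $\lambda_j=1/2$ and $\lambda_K=1/2+\epsilon+T^{-1/2}$, and let $\lambda_a=1/2+T^{-1/2}$ for all other arms. Every arm except $j$ is $\epsilon$-optimal under $\lambda$, while $j$ is bad. Hence $\lambda\in\mathcal M$ and $\mathbb E_\lambda[N_j(T)]\le\ln T$.

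We apply Fact 4 with $V=N_j(T)/T$, together with $d(p,q)\ge p\ln(1/q)-\ln2$:

$$
T\,d\big(\tfrac12,\tfrac12+T^{-1/2}\big)+R_f(T;\mu)\,d(0,\lambda_K)\ge\frac1K\ln\frac{T}{\ln T}-\ln2 .
$$

The first term on the left is bounded as $T\to\infty$. The factor $d(0,\lambda_K)$ is also bounded, because $\epsilon<1/2$. Thus $R_f(T;\mu)\ge\gamma\ln T$ for a constant $\gamma>0$ that depends only on $K$ and $\epsilon$. ∎
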